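# Tuning the Mutation Strength Turns Elitist Hillclimbers into Linear-Time Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runtime analyses of algorithm configurators have concentrated on unimodal benchmarks, where long cutoff times favour small mutation strengths. We consider multimodal and NP-hard problems. These include all problems with bounded local interactions on a bounded-degree planar graph, minor-free graph or grid, and maximum matching on arbitrary bounded-degree graphs. We prove that, for every $\varepsilon>0$ and every sufficiently large constant $k$, both RLS$_k$ and the (1+1) EA with mutation rate $k/n$ come within $\varepsilon n$ of the optimum in $O(n)$ iterations, with overwhelming probability. Although neither algorithm ever accepts a worsening, both stay close to the Gibbs distributions that simulated annealing is designed to follow. The configurator ParamRLS-F finds a suitable $k$ for RLS$_k$ with a linear cutoff time and one run per evaluation. Tuning is also necessary. On Ising spin glasses, RLS$_k$ with any fixed $k$ stays $\Omega(n)$ below the optimum forever, so the optimal $k$ tends to infinity with the cutoff time per bit. ParamRLS-T returns a random value there for every cutoff time.

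**Keywords:** Parameter tuning, Algorithm configurators, Runtime analysis, Approximation schemes

## 1 Introduction

The solutions that a general purpose heuristic finds depend on its parameters. Algorithm configurators such as ParamILS [16] choose these parameters by running candidate settings on training instances and stopping each run at a *cutoff time* $\kappa$. A user of such a tool needs to know how large $\kappa$ should be and how good the tuned algorithm will be.

Hall, Oliveto and Sudholt [12] started the runtime analysis of configurators with the simple tuner ParamRLS. Their target algorithm was RLS$_k$, which flips $k$ bits and keeps the result unless it is worse. On OneMax, with $k\le5$, they showed that comparing fitness values (ParamRLS-F) identifies $k=1$ for every $\kappa\ge4n$, and that only short cutoff times favour larger $k$. Comparing optimisation times (ParamRLS-T) needs $\kappa=\Omega(n\log n)$. Later work treated the (1+1) EA on Ridge and LeadingOnes, faster search operators, and the choice of performance metric [13, 14, 15]. Other configurators come with guarantees relative to the best available configuration [18, 24], but these say nothing about how good that configuration is. It has remained unclear what tuning can achieve on a problem with many local optima.

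In this paper we answer this question for a large family of problems. It includes Max-Cut, Max-SAT and independent set on planar instances of bounded degree, spin glasses on grids of any fixed dimension, NK landscapes with adjacent neighbourhoods, and concatenated traps. It also includes maximum matching on all graphs of bounded degree.

Our main result (Theorem 7) is that on all of these problems the unmodified RLS$_k$ and (1+1) EA are linear-time approximation schemes, with the mutation strength as the accuracy parameter. For every $\varepsilon>0$ and every large enough constant $k$, a single run reaches $\mathrm{OPT}-\varepsilon n$ within $e^{O(k)}n$ iterations. ParamRLS-F finds such a $k$ for RLS$_k$ in linear total time (Theorem 10).

On spin glasses we show that the large values of $k$ are needed. No fixed $k$ lets RLS$_k$ approach the optimum, however long it runs (Theorem 12). For every $m$ there is an accuracy that the standard mutation rate $1/n$ misses for $n^m$ iterations, while a larger constant multiple of $1/n$ attains it in $O(n)$ iterations. Hence the conclusion drawn from OneMax is reversed: the value returned by ParamRLS-F tends to infinity with $\kappa/n$ (Theorem 14).

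Informally, the mechanism is as follows. For large $k$, an accepted mutation consists of many distant flips whose gains and losses almost cancel. Conditioning on acceptance weights a flip of gain $\Delta$ by $e^{\lambda\Delta}$, for some $\lambda$ determined by the current search point. These are the rates of a chain that is reversible for the Gibbs distribution at inverse temperature $2\lambda$. Since the net gain is small compared with the number of flips, the temperature falls slowly. The difficulty is that nothing controls $\lambda$, so the run might freeze early. We rule this out by showing that the accepted search points cannot concentrate on a set that is exponentially rare at every temperature.

Approximation schemes for planar problems go back to Lipton and Tarjan [20] and Baker [2]. For the (1+1) EA, the classical results are a scheme for Partition based on restarts [25] and a scheme for matchings whose exponent grows with $1/\varepsilon$ [10]. The rate $1/n$ is asymptotically optimal on linear functions [26]. Larger rates are known to help when a wide gap has to be crossed in one jump [8, 17]. In our analysis, by contrast, the bits flipped together do not interact.

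The closest result is by Skachkov and Dorn [23]. They prove that the Metropolis process finds $(1-\varepsilon)$-approximations for a class of induced-subgraph problems on minor-free graphs in $\exp(O(\varepsilon^{-2}))\,n^2$ steps. They need no degree bound, and their dependence on $\varepsilon$ is much better than ours. However, their argument, like that of Liu et al. [21], uses a reversible chain with a prescribed temperature, which an elitist algorithm does not provide. To our knowledge, no linear-time approximation scheme by an elitist (1+1) algorithm was known for the problems above.

We use several existing ideas. A temperature that emerges from conserved energy is the principle of Creutz's microcanonical simulation [7]. Lengler, Martinsson and Steger [19] applied an entropy argument to the accepted steps of the (1+1) EA on monotone functions. Eigenvalue bounds for small sets appear in work on codes [9] and on mixing times [11]. Our reference measure is an envelope of the kind used in universal coding [22].

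Section 2 defines the configurator, the algorithms and the problems. Section 3 contains the approximation and tuning results, and Section 4 treats spin glasses. Four auxiliary proofs are given in the appendix.

## 2 Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-2^{-\Omega(n^\xi)}$ for a constant $\xi>0$. All parameters other than $n$, $\kappa$, $T$ and $r$ are constants, and $n$ is large enough in terms of them. All bounds are uniform over the instances of the class considered.

### 2.1 The Configurator: ParamRLS

ParamRLS [12] keeps an active value in $\{1,\dots,\phi\}$, initially uniform. In each of $T$ evaluations it proposes a value and runs both values $r$ times for $\kappa$ iterations. We assume that $T$ and $r$ are at most polynomial in $n$.

- **ParamRLS-F** keeps the value that wins more pairs of runs. A pair is won by the higher final fitness or, at equal fitness, by the earlier last improvement.
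- **ParamRLS-T** keeps the value with the smaller total optimisation time. A run that misses the optimum is charged a fixed multiple of $\kappa$.

Remaining ties are broken uniformly at random. We draw proposals uniformly from $\{1,\dots,\phi\}$, similarly to ParamILS, because our parameter landscapes are not known to be unimodal.

### 2.2 The Target Algorithms: RLS$_k$ and the (1+1) EA

Write $x^S$ for $x\in\{0,1\}^n$ with the bits in $S$ flipped, and $x^i$ for $x^{\{i\}}$. Both algorithms start at a uniformly random $X_0$. In each iteration they draw a number $L$ and a uniform set $S$ of $L$ bits. They *accept* $x^S$ if $f(x^S)\ge f(x)$. For RLS$_k$ we have $L=k$. For the (1+1) EA with rate $k/n$ we have $L\sim\mathrm{Bin}(n,k/n)$.

Let $H(z)=\mathrm E[z^L]$, which is $z^k$ or $(1-k(1-z)/n)^n$ respectively. For $0\le\eta\le z\le1$, both algorithms satisfy

$$H(z-\eta)\le e^{-\eta k}H(z),\qquad \Pr(L>8k)\le e^{-6k}H(z),\qquad \Pr(L=k)\ge e^{-2k}. \tag{1}$$

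For the EA, the last two bounds follow from $(1-k/n)^n\ge e^{-2k}$, $\Pr(L\ge 8k)\le(e/8)^{8k}$ and $\binom nk\ge(n/k)^k$.

### 2.3 The Function Classes

Let $\mathrm{OPT}=\max f$ and $\Delta_i(x)=f(x^i)-f(x)$. We call $f$ *$d$-sparse* if $|\Delta_i|\le1$ and there is an *interaction graph* on the bits, of maximum degree at most $d$, such that $\Delta_i$ depends only on bit $i$ and its neighbours. The bound $1$ is a normalisation, since scaling $f$ does not affect the algorithms. If $S$ contains no two adjacent bits, then

$$f(x^S)-f(x)=\sum_{i\in S}\Delta_i(x). \tag{2}$$

The Gibbs distribution at inverse temperature $\beta\ge0$ is $\pi_\beta(x)\propto e^{\beta f(x)}$. Under $\pi_\beta$, given any other bits, a bit takes each value with probability at least $1/(1+e^\beta)\ge e^{-(\beta+1)}$.

A class of $d$-sparse functions is *bottleneck-free* if for all $B,\delta>0$ there is $\gamma\in(0,1]$ with the following property. For large $n$, every $\beta\in[0,B]$ and every set $A$ with $\pi_\beta(A)\le e^{-\delta n}$,

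$$\partial_\beta(A):=\frac1n\sum_{x\in A}\pi_\beta(x)\,\bigl|\{i:x^i\notin A\}\bigr|\ \ge\ \gamma\,\pi_\beta(A). \tag{3}$$

Only exponentially rare sets are required to expand, so the definition allows slow mixing.

A class of graphs is *hyperfinite* if for every $\eta>0$ there is $R$ such that each $n$-vertex member splits into components of size at most $R$ after at most $\eta n$ vertices are deleted. Planar graphs and graphs excluding a fixed minor are hyperfinite [1, 20]. So are grids of fixed dimension and fixed powers of cycles, as one sees by cutting them into boxes or intervals.

For a graph with $n$ edges and maximum degree at most $d_0$, the *matching function* is

$$f(x)=\bigl(|x|-\#\{\text{pairs of selected edges with a common endpoint}\}\bigr)/(2d_0).$$

Dropping a conflicting edge never decreases $f$. Hence every $x$ yields a matching of size at least $2d_0f(x)$, and $2d_0\,\mathrm{OPT}$ is the size of a maximum matching.

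**Lemma 1.** *The following classes are bottleneck-free:*

*(a) any class of $d$-sparse functions whose interaction graphs form a hyperfinite class;*

*(b) the matching functions of all graphs of maximum degree at most $d_0$.*

## 3 ParamRLS for RLS$_k$ and Bottleneck-Free Functions

### 3.1 Analysis of RLS$_k$ and the (1+1) EA

Fix a bottleneck-free class of $d$-sparse functions and $\varepsilon\in(0,1]$. Put

$$p=e^{-(d+1)(1/\varepsilon+1)},\qquad \alpha=\frac{p\varepsilon}{4(d^2+1)},\qquad \Lambda=\frac{\ln(1/\alpha)}{\alpha}.$$

Consider the points with $f(x)<\mathrm{OPT}-\varepsilon n$. Such a point is *warm* if $\Delta_i(x)\ge\alpha$ for at least $\alpha n$ bits, and *cold* otherwise. Let $V$ be the set of warm points and $W$ the set of cold points. Progress from a warm point is easy, so our task is to show that the run avoids $W$.

We measure sets by the envelope of all Gibbs distributions,

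$$w(x)=\sup_{\beta\ge0}\pi_\beta(x),\qquad w(A)=\sum_{x\in A}w(x).$$

Note that $w(x)\ge2^{-n}$, and that $f(y)\ge f(x)$ implies $w(y)\ge w(x)$.

**Lemma 2.** $w(W)\le e\,(n/\varepsilon+1)\,e^{-\alpha n/4}$.

*Proof.* Assume $W\neq\emptyset$, and let $D_i=\max_x\Delta_i(x)\in[0,1]$. Walking from a point of $W$ to an optimum shows that $\sum_iD_i\ge\varepsilon n$. So at least $\varepsilon n/2$ bits have $D_i\ge\varepsilon/2$. Among them, greedily choose a set $I$ of at least $\varepsilon n/(2(d^2+1))$ bits with disjoint closed neighbourhoods.

Let $\beta\le1/\varepsilon$, and expose these neighbourhoods one at a time under $\pi_\beta$. Whatever has been exposed so far, the next one takes an assignment with $\Delta_i\ge\varepsilon/2\ge\alpha$ with probability at least $p$. Since $p|I|\ge2\alpha n$, a Chernoff bound gives $\pi_\beta(W)\le e^{-\alpha n/4}$.

For $x\in W$ and $\beta>1/\varepsilon$ we have $\pi_\beta(x)\le e^{-\beta\varepsilon n}\le\pi_0(x)$. So only $\beta\le1/\varepsilon$ matters for $w(x)$. Moreover $|\frac{\partial}{\partial\beta}\ln\pi_\beta(x)|\le n$, so rounding $\beta$ down to a multiple of $1/n$ loses at most a factor $e$. Summing over these at most $n/\varepsilon+1$ values proves the claim. ∎

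Next we estimate the probability $a(x)$ that an iteration at $x$ is accepted. Define

$$m_x(\lambda)=\frac1n\sum_{i=1}^ne^{\lambda\Delta_i(x)}.$$

For warm $x$ we have $m_x(\lambda)\ge\alpha e^{\alpha\lambda}$ and $m_x(0)=1$. Hence $m_x$ attains its minimum over $[0,\infty)$ at some $\lambda(x)\in[0,\Lambda]$, and the minimum value $\rho(x)$ lies in $[\alpha,1]$.

**Lemma 3.** *There is a constant $C_1$, depending only on $\alpha$, such that $a(x)\ge e^{-C_1\sqrt k}H(\rho(x))$ for all $x\in V$.*

*Proof.* We use Cramér's change of measure. Write $\lambda=\lambda(x)$ and $\rho=\rho(x)$, and let $1\le\ell\le8k$. Draw $\ell$ bits independently and uniformly, and let $\xi_1,\dots,\xi_\ell$ be their values $\Delta_i(x)$.

Put $s=\min\{\ell,\lceil2\sqrt\ell/\alpha\rceil\}$. With probability at least $\alpha^s$, the first $s$ values are all at least $\alpha$. If $s=\ell$, the total is then non-negative. Otherwise it suffices that the sum $\Sigma$ of the remaining values is at least $-2\sqrt\ell$.

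Reweight the law of each remaining value by $e^{\lambda\xi}/\rho$. The new mean is $m_x'(\lambda)/\rho$, which is zero if $\lambda>0$ and non-negative if $\lambda=0$. The new variance is at most $1$. By Chebyshev's inequality, under the new law $\Sigma$ is within $2\sqrt\ell$ of its mean with probability at least $3/4$. On this event $\Sigma\ge-2\sqrt\ell$ and $\lambda\Sigma\le2\Lambda\sqrt\ell$. Undoing the reweighting gives, in both cases,

$$\Pr(\xi_1+\dots+\xi_\ell\ge0)\ge\tfrac34\,\alpha^s e^{-2\Lambda\sqrt\ell}\rho^\ell .$$

The drawn bits are distinct and non-adjacent except with probability at most $\ell^2(d+1)/n$. For large $n$ this is negligible, because $\rho\ge\alpha$. By (2), a uniform $\ell$-set is therefore accepted with probability at least $e^{-C\sqrt k}\rho^\ell$, where $C$ depends only on $\alpha$. This also holds for $\ell=0$. Averaging over $L$ and using (1),

$$a(x)\ge e^{-C\sqrt k}\bigl(H(\rho)-\Pr(L>8k)\bigr)\ge\tfrac12e^{-C\sqrt k}H(\rho).\qquad∎$$

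The quantity $m_x(\lambda)$ also limits the number of walks inside a set, and for rare sets it does so with room to spare. Let $M$ be the transition matrix of a uniform one-bit flip, and let $M_A$ be its restriction to $A\times A$. We write $\|\cdot\|$ for the Euclidean operator norm.

**Lemma 4.** *For every $\delta>0$ there is $\eta\in(0,1]$ such that, for all $\lambda\in[0,\Lambda]$ and all non-empty $A$ with $\pi_{2\lambda}(A)\le e^{-\delta n}$,*

$$\|M_A\|\le\max_{x\in A}m_x(\lambda)-\eta .$$

*Proof.* Write $\pi=\pi_{2\lambda}$. Since $M_A$ is symmetric and non-negative, $\|M_A\|=\langle g,Mg\rangle$ for some unit vector $g\ge0$ supported on $A$. Put $h=g/\sqrt\pi$ and

$$c(x,i)=\frac{\sqrt{\pi(x)\pi(x^i)}}{n}=\frac{\pi(x)e^{\lambda\Delta_i(x)}}{n}.$$

Then $c(x,i)=c(x^i,i)$ and $\sum_ic(x,i)=\pi(x)m_x(\lambda)$. Hence

$$\langle g,Mg\rangle=\sum_xg(x)^2m_x(\lambda)-\mathcal E,\qquad \mathcal E=\tfrac12\sum_{x,i}c(x,i)\bigl(h(x)-h(x^i)\bigr)^2.$$

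We bound $\mathcal E$ by Cheeger's argument. Take $\gamma$ from (3) with $B=2\Lambda$. For $u>0$, the set $A_u=\{x:h(x)^2>u\}$ is contained in $A$. Therefore

$$\tfrac12\sum_{x,i}c(x,i)\bigl|h(x)^2-h(x^i)^2\bigr|\ \ge\ e^{-\Lambda}\int_0^\infty\partial_{2\lambda}(A_u)\,du\ \ge\ e^{-\Lambda}\gamma\int_0^\infty\pi(A_u)\,du=e^{-\Lambda}\gamma .$$

We also have $\sum_{x,i}c(x,i)(h(x)+h(x^i))^2\le4\sum_xg(x)^2m_x(\lambda)\le4e^\Lambda$. By Cauchy–Schwarz, the left-hand side above is at most $(2\mathcal Ee^\Lambda)^{1/2}$. So $\mathcal E\ge\eta:=\gamma^2e^{-3\Lambda}/2$. ∎

We now combine the last two lemmas. Let $Q$ be the transition matrix of the mutation operator. From $x\in V$, the next accepted point has the law

$$P(x,y)=Q(x,y)\,\mathbf 1[f(y)\ge f(x)]\,/\,a(x).$$

For a non-negative measure $\nu$, put $\|\nu\|_w^2=\sum_x\nu(x)^2/w(x)$. An accepted step never decreases $w$, so

$$\frac{(\nu P)(y)}{\sqrt{w(y)}}\le\sum_x\frac{\nu(x)}{\sqrt{w(x)}}\cdot\frac{Q(x,y)}{a(x)}.$$

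Let $Q^{A}$ consist of the rows of $Q$ indexed by $A$. For $\nu$ supported on $A\subseteq V$, we obtain

$$\|\nu P\|_w\le\frac{\|Q^A\|}{\min_{x\in A}a(x)}\,\|\nu\|_w. \tag{4}$$

The following lemma is the key step.

**Lemma 5.** *For every $\delta>0$ there is $k_0$ such that the following holds for all $k\ge k_0$. If $\nu\ge0$ is supported on a set $A\subseteq V$ with $w(A)\le e^{-\delta n}$, then $\|\nu P\|_w\le\frac12\|\nu\|_w$.*

*Proof.* Take $\eta$ from Lemma 4 applied with $\delta/2$, and put $\sigma=\eta e^{-\Lambda}/8$. Partition $A$ into cells according to $\lfloor\lambda(x)/\sigma\rfloor$ and $\lfloor\rho(x)/\sigma\rfloor$. There are at most $J=(\Lambda/\sigma+1)(1/\sigma+1)$ cells. Neither $\eta$ nor $J$ depends on $k$.

Fix a non-empty cell $A'$. Let $x_0$ minimise $\rho$ on $A'$, and write $\lambda_0=\lambda(x_0)$ and $\rho_0=\rho(x_0)$. As $|m_x'|\le e^\Lambda$ on $[0,\Lambda]$, every $x\in A'$ satisfies

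$$m_x(\lambda_0)\le\rho_0+\sigma+e^\Lambda\sigma\le\rho_0+\eta/4 .$$

Let $A^+$ be the set of points within Hamming distance $8k$ of $A'$. Flipping $8k$ bits changes at most $8k(d+1)$ of the values $\Delta_i$. Hence, for large $n$, we have $m_y(\lambda_0)\le\rho_0+\eta/2$ for all $y\in A^+$. Moreover,

$$\pi_{2\lambda_0}(A^+)\le(n+1)^{8k}e^{16k\Lambda}\,w(A)\le e^{-\delta n/2}.$$

Lemma 4 now gives $\|M_{A^+}\|\le\rho_0-\eta/2$.

Write $Q=\sum_\ell\Pr(L=\ell)\,Q_\ell$, where $Q_\ell$ flips a uniform $\ell$-set. Each $Q_\ell$ is doubly stochastic, so it has norm at most $1$. For $\ell\le8k$ and large $n$ we have $1/\binom n\ell\le2\,\ell!/n^\ell$, and so $Q_\ell\le2M^\ell$ entrywise. A walk of at most $8k$ steps from $A'$ stays in $A^+$. Together with (1), this yields

$$\|Q^{A'}\|\le2H(\rho_0-\eta/2)+\Pr(L>8k)\le3e^{-\eta k/2}H(\rho_0).$$

On the other hand, Lemma 3 gives $a(x)\ge e^{-C_1\sqrt k}H(\rho_0)$ on $A'$. The factor $H(\rho_0)$ cancels in (4). Summing over the cells,

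$$\|\nu P\|_w\le3J\,e^{C_1\sqrt k-\eta k/2}\,\|\nu\|_w .$$

The factor on the right is at most $1/2$ for all large $k$. ∎

Let $Y_0=X_0,Y_1,Y_2,\dots$ be the accepted points in order, including repetitions. The next theorem makes precise the sense in which the run stays close to equilibrium.

**Theorem 6.** *For every $\delta>0$ there is $k_0$ such that for each $k\ge k_0$ there is a constant $K$ with*

$$\Pr\bigl(Y_t\in A\text{ and }Y_0,\dots,Y_{t-1}\in V\bigr)\le K\,e^{\delta n/2}\,w(A)^{1/2}$$

*for all $t\ge0$ and all sets $A$.*

*Proof.* Let $\mu_t(y)=\Pr(Y_t=y\text{ and }Y_0,\dots,Y_{t-1}\in V)$. Then $\|\mu_0\|_w\le1$ and $\mu_{t+1}=(\mu_t\mathbf 1_V)P$. By Lemma 3, $a(x)\ge a_0$ on $V$ for some constant $a_0=a_0(k,\alpha)\in(0,1]$.

Split $\mu_t\mathbf 1_V=\nu'+\nu''$, where $\nu''$ is the part on which $\mu_t(x)>e^{\delta n}w(x)$. The total mass of $\mu_t$ is at most $1$. Hence $\|\nu'\|_w^2\le e^{\delta n}$, and the support of $\nu''$ has $w$-measure at most $e^{-\delta n}$. We apply (4) with $\|Q\|\le1$ to $\nu'$, and Lemma 5 to $\nu''$. This gives

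$$\|\mu_{t+1}\|_w\le e^{\delta n/2}/a_0+\tfrac12\|\mu_t\|_w .$$

By induction, $\|\mu_t\|_w\le2e^{\delta n/2}/a_0$ for all $t$. Finally, $\mu_t(A)\le\|\mu_t\|_w\,w(A)^{1/2}$ by Cauchy–Schwarz. ∎

We can now prove our main result.

**Theorem 7.** *For every bottleneck-free class and every $\varepsilon\in(0,1]$ there are constants $k_0$ and $C$ with the following property. For every constant integer $k\ge k_0$ and every $f$ in the class, both RLS$_k$ and the (1+1) EA with mutation rate $k/n$ reach fitness at least $\mathrm{OPT}-\varepsilon n$ within $e^{Ck}n$ iterations, with probability $1-e^{-\Omega(n)}$.*

*Proof.* Take $k_0$ from Theorem 6 with $\delta=\alpha/8$.

At a warm point, consider the event that the mutation flips exactly $k$ non-adjacent bits, all with $\Delta_i\ge\alpha$. By (1), it has probability at least $q=e^{-2k}\alpha^k/2$ for large $n$. By (2), it gains at least $\alpha$. The range of $f$ is at most $n$, so a run contains at most $n/\alpha$ such steps. Put $\kappa=\lceil2n/(\alpha q)\rceil$, which is at most $e^{Ck}n$ for a suitable $C$. By a Chernoff bound, the run is outside $V$ at some time up to $\kappa$, except with probability $e^{-\Omega(n)}$.

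The first point outside $V$ is then $Y_t$ for some $t\le\kappa$. By Theorem 6 and Lemma 2, the probability that this point is cold is at most

$$(\kappa+1)\,K\,e^{\alpha n/16}\,\bigl(e(n/\varepsilon+1)\bigr)^{1/2}e^{-\alpha n/8}=e^{-\Omega(n)}.$$

A point that is neither warm nor cold has fitness at least $\mathrm{OPT}-\varepsilon n$. ∎

**Corollary 8.** *For every $\varepsilon>0$ and every sufficiently large constant $k$, both algorithms w.o.p. find a $(1-\varepsilon)$-approximation in $O(n)$ iterations for:*

1. *Max-Cut and maximum independent set on bounded-degree graphs that exclude a fixed minor and have no isolated vertices;*
2. *Max-SAT on formulas whose variable–clause incidence graph is planar, has bounded degree and has no isolated vertices;*
3. *maximum matching on all bounded-degree graphs.*

*They attain additive error $\varepsilon n$ on spin glasses on grids with bounded couplings, on NK landscapes with adjacent neighbourhoods, constant $K$ and bounded tables, and on concatenated traps of bounded block length.*

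*Proof.* For independent sets we use the number of selected vertices minus the number of edges among them, and repair conflicts as for matchings. All the functions are sparse after scaling by a constant. In the three numbered cases $\mathrm{OPT}=\Omega(n)$.

For Max-SAT, take a separator of the incidence graph and replace each clause in it by the variables of that clause. This shows that the interaction graphs are hyperfinite. The remaining cases follow directly from Section 2.3. Now apply Lemma 1 and Theorem 7. ∎

### 3.2 ParamRLS-F Performance Analysis

Theorem 7 does not tell the user which $k$ to take. The configurator can find one, because a single run of linear length measures the quality of a parameter value accurately.

**Lemma 9.** *Let $f$ be $d$-sparse, let $k$ and $c$ be constants, and let $\kappa\le cn$. With probability $1-e^{-\Omega(n^{1/3})}$, the gap $\mathrm{OPT}-f(X_\kappa)$ of RLS$_k$ is within $n^{2/3}$ of its expectation. For the spin glass of Section 4, this also holds when probability and expectation include the random instance.*

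**Theorem 10.** *For every bottleneck-free class and every $\varepsilon\in(0,1]$ there are $\phi_0$ and $c_0$ such that the following holds for all constants $\phi\ge\phi_0$ and $c\ge c_0$. Run ParamRLS-F for RLS$_k$ with cutoff time $\kappa=\lfloor cn\rfloor$ and any $r\ge1$. With probability at least*

$$1-(1-1/\phi)^T-e^{-\Omega(n^{1/3})},$$

*it returns a value $k$ for which RLS$_k$ reaches $\mathrm{OPT}-\varepsilon n$ within $\kappa$ iterations w.o.p.*

*Proof.* Let $F_k$ be the expected fitness of RLS$_k$ after $\kappa$ iterations. By Theorem 7 applied with $\varepsilon/2$, we can choose $\phi_0$ and $c_0$ so that $\max_{k\le\phi}F_k\ge\mathrm{OPT}-\varepsilon n/2-o(1)$.

Sort the values $k\le\phi$ by decreasing $F_k$. Let $\mathcal K$ be the longest initial segment in which consecutive expectations differ by at most $2n^{2/3}$. Every $k\in\mathcal K$ has $F_k\ge\max_jF_j-2\phi n^{2/3}$. By Lemma 9, each such $k$ has the claimed property.

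By Lemma 9 and a union bound, all runs made by the tuner end within $n^{2/3}$ of their expectations, except with probability $e^{-\Omega(n^{1/3})}$. In that case a value in $\mathcal K$ wins every pair of runs against a value outside $\mathcal K$. So the active value enters $\mathcal K$ as soon as a member is proposed, and it never leaves. Each proposal is in $\mathcal K$ with probability at least $1/\phi$. ∎

Taking $r=1$ and $T=\lceil\phi\ln(1/\zeta)\rceil$ gives failure probability at most $\zeta+o(1)$ and total tuning time $O(n)$.

## 4 ParamRLS for RLS$_k$ and Spin Glasses

Consider a grid with $n$ vertices, equal side lengths and fixed dimension $D\ge1$. The *spin glass* is

$$f(x)=\frac1{2D}\sum_{\{i,j\}\text{ an edge}}J_{ij}\,\mathbf 1[x_i=x_j],$$

where the couplings $J_{ij}$ are independent and uniform on $[-1,1]$. Exact optimisation of such functions is NP-hard in the worst case for $D=3$ [3]. Every instance is $2D$-sparse, and Theorems 7 and 10 apply to all of them. Probabilities in this section include the choice of the instance.

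### 4.1 No Fixed Parameter Value Approaches the Optimum

Let $g=1/(20D)$ and fix an integer $m\ge1$. A *trap* is a set of $b=2m+2$ bits together with an assignment to them. Whenever the set has this assignment, and whatever the other bits are, we require two things:

- flipping between $1$ and $m$ of its bits loses at least $2g$;
- flipping some subset of its bits gains at least $g$.

A bit $i$ is *light* if $|\Delta_i|\le g/m$ everywhere.

**Lemma 11.** *For every $m$ there is $c>0$ such that w.o.p. the spin glass has at least $cn$ disjoint traps and at least $cn$ light bits.*

A mutation can break into a trap only if its other flips pay for the loss. We show that those flips would much more often have been spent on an improvement, and the supply of improvements is limited.

**Theorem 12.** *On the spin glass the following statements hold.*

*(a) For every $k$ there is $\varepsilon_k>0$ such that w.o.p. RLS$_k$ never reaches $\mathrm{OPT}-\varepsilon_kn$.*

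*(b) For all $k$ and $m$ there is $\varepsilon_{k,m}>0$ such that w.o.p. the (1+1) EA with rate $k/n$ does not reach $\mathrm{OPT}-\varepsilon_{k,m}n$ within $n^m$ iterations.*

*Proof.* In (a) take $m=k$. Fix an instance and a family of disjoint traps as in Lemma 11. A trap is *intact* if it has had its assignment since initialisation. Let $N_t$ be the number of intact traps at time $t$. W.o.p. $N_0\ge c2^{-b-1}n$. Improving the intact traps one after another shows that $\mathrm{OPT}-f(X_t)\ge gN_t$. So it suffices to prove that $N_t$ remains $\Omega(n)$.

Call a mutation *exceptional* if it flips more than $m$ bits of one trap, or more than $n^{1/4}$ bits in total. RLS$_k$ makes no such mutation. For the EA, the first case has probability at most $n2^b(k/n)^{m+1}=O(n^{-m})$ per iteration. Thus, w.o.p., during $n^m$ iterations the first case occurs at most $n^{1/4}$ times and the second never occurs. Exceptional mutations then destroy at most $\sqrt n$ traps in total.

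Call a non-exceptional iteration *critical* if it is accepted and either gains at least $g$ or destroys an intact trap. A run has at most $n/g+n$ critical iterations. We claim that, given the past and given that an iteration is critical, the expected number of traps it destroys is at most $CN_t/n$ for a constant $C$.

Let $x$ be the current point, and let $q$ be the probability of a non-exceptional mutation that gains at least $g$. Fix an intact trap and a subset $S_0$ of it, of size $j\in\{1,\dots,m\}$. Let $E$ be the event that the flipped set $S$ is non-exceptional, is accepted, and meets the trap exactly in $S_0$. For such an $S$, the set $S'=S\setminus S_0$ satisfies

$$f(x^{S'})\ge f(x^S)+2g\ge f(x)+2g .$$

- For the EA, the map $S\mapsto S'$ is injective. The set $S'$ is non-exceptional and at least $n/(2k)$ times as likely as $S$. Hence $\Pr(E)\le2kq/n$.
- For RLS$_k$, adding any $j$ further light bits to $S'$ gives a $k$-set that gains at least $g$. There are at least $cn/2$ ways to do this, and each $k$-set arises from at most $2^k$ sets $S'$. Hence $\Pr(E)\le2^{k+1}q/(cn)$.

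We sum over the at most $2^bN_t$ choices of the trap and of $S_0$. Since an iteration is critical with probability at least $q$, the claim follows.

Divide the critical iterations into a constant number of phases, each containing $\lfloor n/(4C)\rfloor$ of them. Suppose that a phase starts with $N=\Omega(n)$ intact traps. The conditional expected losses in its critical iterations sum to at most $N/4$, and each loss is at most $n^{1/4}$. By Azuma's inequality, they destroy at most $N/2$ traps, except with probability $e^{-\Omega(\sqrt n)}$. So at least $N/2-\sqrt n\ge N/3$ traps survive the phase. After all phases, $\Omega(n)$ traps are still intact. ∎

### 4.2 Large $k$ is Optimal for Large Cutoff Times

We first note that the cutoff time in Theorem 7 has to be exponential in $k$.

**Lemma 13.** *Let $\theta=1/(112D)$. For every constant $k$, w.o.p. RLS$_k$ needs more than $\theta ne^{8\theta^2k}/(4k)$ iterations to reach $\mathrm{OPT}-\theta n$ on the spin glass.*

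**Theorem 14.** *On the spin glass, the following statements hold for every $K$.*

*(a) There are $k>K$ and $c$ such that, for every cutoff time $\kappa\ge cn$, w.o.p. RLS$_k$ finishes $\Omega(n)$ ahead of each of RLS$_1,\dots,$RLS$_K$.*

*(b) For all sufficiently large constants $\phi$ and $c$, ParamRLS-F with $\kappa=\lfloor cn\rfloor$ returns a value with $K<k\le C\ln c$, with probability at least $1-(1-1/\phi)^T-o(1)$. Here $C$ depends only on $D$.*

*(c) In the setting of (b), w.o.p. the returned value leaves the same gap to the optimum on a freshly drawn instance as on the training instance, up to $2n^{2/3}$.*

*Proof.* Let $\varepsilon=\frac12\min\{\theta,\varepsilon_1,\dots,\varepsilon_K\}$, with $\varepsilon_k$ from Theorem 12. By Theorem 7, some $k>K$ reaches $\mathrm{OPT}-\varepsilon n$ within $cn$ iterations w.o.p., and elitism preserves this fitness. No value up to $K$ ever reaches $\mathrm{OPT}-2\varepsilon n$, again w.o.p. This proves (a).

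For (b), apply Theorem 10 with this $\varepsilon$. The returned value $k$ reaches $\mathrm{OPT}-\varepsilon n$ within $cn$ iterations w.o.p. Theorem 12 then forces $k>K$. Lemma 13 forces $\theta e^{8\theta^2k}/(4k)<c$, which gives $k\le C\ln c$.

Part (c) follows from the second statement of Lemma 9 and a union bound over all $k\le\phi$. ∎

### 4.3 ParamRLS-T Performance Analysis

In [12], ParamRLS-T was shown to fail when the cutoff time is too small. On the spin glass it fails for every cutoff time.

**Theorem 15.** *For every constant $\phi$ and every cutoff time, the value returned by ParamRLS-T for RLS$_k$ on the spin glass is uniform on $\{1,\dots,\phi\}$, up to total variation distance $2^{-\Omega(n^\xi)}$ for a constant $\xi>0$.*

*Proof.* By Theorem 12(a) and a union bound, w.o.p. none of the $2Tr$ runs finds an optimum. Every evaluation is then a tie. If all evaluations are ties, the active value follows a symmetric Markov chain from a uniform start, and so it stays uniform. ∎

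## 5 Conclusions

We have shown that a fitness-based configurator with a linear cutoff time turns RLS$_k$ into an approximation scheme for a broad family of NP-hard problems, and that the (1+1) EA has the same power at a suitable mutation rate. A large mutation strength gives an elitist algorithm the ability to anneal, which OneMax has no use for. On spin glasses the best parameter value therefore never settles: for each value, a long enough linear cutoff time makes a larger one better.

Our constants are very large, and we make no claim about practical instance sizes. The guarantees are approximate, they rely on uniform initialisation, and the tuning results assume a constant parameter range. Three questions remain open: the true dependence of $k_0$ on $\varepsilon$, the exact growth of the optimal $k$ with $\kappa/n$, and whether the local operators $\pm1$ and $\pm\{1,2\}$ of [12] suffice for tuning.

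## A Proofs Omitted from the Main Part

### A.1 Proof of Lemma 1

Let $\pi=\pi_\beta$ with $\beta\le B$, and let $0<\pi(A)\le e^{-\delta n}$. Write $\mathrm{Ent}_\pi(u)=\pi(u\ln u)-\pi(u)\ln\pi(u)$. Then

$$\mathrm{Ent}_\pi(\mathbf 1_A)=\pi(A)\ln\frac1{\pi(A)}\ge\delta n\,\pi(A).$$

For a set $I$ of bits, let $E_I$ be the average entropy of $\mathbf 1_A$ given the bits outside $I$. That is,

$$E_I=\sum_F\pi(F)\,\pi(A\mid F)\ln\frac1{\pi(A\mid F)},$$

where $F$ ranges over the subcubes obtained by fixing those bits.

Suppose $|I|\le R$. A subcube that is contained in $A$ or disjoint from $A$ contributes zero. Any other subcube contributes at most $\pi(F)$. It contains some $y\in A$ with $y^i\notin A$ for some $i\in I$, and $\pi(F)\le e^{R(B+1)}\pi(y)$. Hence, for disjoint sets $I_1,I_2,\dots$ of size at most $R$,

$$\sum_jE_{I_j}\le e^{R(B+1)}\,n\,\partial_\beta(A). \tag{5}$$

It remains to find such sets with $\sum_jE_{I_j}=\Omega(n)\,\pi(A)$.

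(a) Delete a set $I_0$ of at most $\delta n/(2(B+1))$ bits so that the remaining components $I_1,I_2,\dots$ have size at most $R$. Apply the chain rule for entropy, conditioning on the bits in $I_0$.

The contribution of $I_0$ is $\pi(A)$ times the relative entropy between the marginals of $\pi(\cdot\mid A)$ and $\pi$ on $I_0$. Each assignment to $I_0$ has $\pi$-probability at least $e^{-(B+1)|I_0|}\ge e^{-\delta n/2}$. So this contribution is at most $\delta n\,\pi(A)/2$.

Given the bits in $I_0$, the measure $\pi$ is a product over the components. Sub-additivity of entropy for product measures [4, Chapter 4] bounds the remaining contribution by $\sum_{j\ge1}E_{I_j}$. Thus $\sum_{j\ge1}E_{I_j}\ge\delta n\,\pi(A)/2$, and (5) gives (3).

(b) We use two published results.

- Chen and Gu [5, Theorem 13] consider distributions on edge sets $S$ with weights $\prod_vu_v(\deg_S(v))\prod_{e\in S}\lambda_e$, where each sequence $u_v$ is log-concave and $u_v(0)>0$. They prove spectral independence with a constant bounded in terms of the maximum degree, $\max_vu_v(1)/u_v(0)$ and $\max_e\lambda_e$.
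- Chen, Liu and Vigoda [6, Section 2] prove approximate tensorisation of entropy, $\mathrm{Ent}_\pi(u)\le C\sum_i\pi[\mathrm{Ent}_i(u)]$, where $\mathrm{Ent}_i$ is the entropy given all bits but $i$. This holds for large $n$ for every spectrally independent pairwise spin system with soft constraints, bounded degree and conditional marginals bounded away from zero. The constant $C$ depends only on these three bounds.

Put $\beta'=\beta/(2d_0)$. The Gibbs distribution of a matching function has the first form, with $u_v(j)=e^{-\beta'j(j-1)/2}$ and $\lambda_e=e^{\beta'}$. It is also a pairwise spin system with soft constraints on the line graph. All the bounds are uniform for $\beta\le B$. Hence $\delta n\,\pi(A)\le C\sum_iE_{\{i\}}$, and (5) with $R=1$ gives (3). ∎

### A.2 Proof of Lemma 9

Couple two runs by using the same flipped sets, and let $Z_t$ be the set of bits on which they disagree. If the flipped set avoids $Z_t$ and its neighbours, both runs see the same fitness difference, and $Z_t$ is unchanged. The other case has probability at most $k(d+1)|Z_t|/n$ and adds at most $k$ bits to $Z_t$. So $\mathrm E|Z_t|$ grows by a factor of at most $1+k^2(d+1)/n$ per iteration, and by at most $e^{ck^2(d+1)}$ in total.

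Changing one initial bit or one flipped set creates at most $2k$ disagreements. It therefore changes the conditional expectation of the final fitness by $O(1)$. Azuma's inequality, applied to the Doob martingale of these $n+\kappa$ independent choices, proves the first statement.

For the spin glass, expose the $O(n)$ couplings first. If one coupling is changed, include its two endpoints permanently in $Z_t$. The same recursion then holds. The change alters $\mathrm{OPT}$ and each value of $f$ by at most $1$, so the martingale differences are again $O(1)$. ∎

### A.3 Proof of Lemma 11

Take $2m+2$ consecutive vertices on a grid line and split them into two halves. Suppose that the following conditions hold:

- the couplings inside each half are at least $0.9$;
- the coupling between the halves lies in $[0.4,0.5]$;
- the absolute values of all other couplings incident with the segment sum to at most $0.1$.

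Assign $0$ to the first half and $1$ to the second. Flipping between $1$ and $m$ of these bits splits one of the halves, so it loses at least $(0.9-0.5-0.1)/(2D)\ge2g$. Flipping the whole second half gains at least $(0.4-0.1)/(2D)\ge g$. So the segment is a trap.

A bit is light if all its couplings have absolute value at most $g/m$. The conditions for a trap and for a light bit each have probability bounded away from zero. There are $\Omega(n)$ segments with pairwise disjoint sets of incident edges, and likewise $\Omega(n)$ such vertices. Chernoff bounds complete the proof. ∎

### A.4 Proof of Lemma 13

Let $\bar f$ be the average of $f$, and put $s_i=(-1)^{x_i}$. Then $f(x)-\bar f=\frac1{4D}\sum J_{ij}s_is_j$, and so

$$\sum_i\Delta_i(x)=-4\bigl(f(x)-\bar f\bigr).$$

Fix a matching of the grid with at least $n/3$ edges. W.o.p. the absolute values of its couplings sum to at least $n/7$. Set $s_is_j=\operatorname{sign}J_{ij}$ on the matching, and make all remaining choices independently and uniformly. Taking the expectation shows that $\mathrm{OPT}\ge\bar f+n/(28D)=\bar f+4\theta n$. By the method of bounded differences, w.o.p. $f(X_0)<\bar f+\theta n$.

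Each step gains at most $k$. To reach $\mathrm{OPT}-\theta n$, the run therefore needs at least $\theta n/k$ accepted steps from points with $f(x)\ge\bar f+\theta n$. At such a point the average of the $\Delta_i(x)$ is at most $-4\theta$. By (2) and Hoeffding's inequality,

$$a(x)\le e^{-8\theta^2k}+O(1/n)\le2e^{-8\theta^2k}.$$

Within the stated number of iterations, the number of these accepted steps is dominated by a binomial variable of mean at most $\theta n/(2k)$. A Chernoff bound finishes the proof. ∎
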